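# On the complexity of conditional ε-subgradient methods that use all ε-optimal subproblem solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional ε-subgradient method for a convex–concave saddle-point problem uses one ε-optimal subproblem solution per iteration. We determine how many subproblems are needed when the whole convex set of ε-optimal solutions may be used. The work of optimizing over these sets is not counted. Let $\kappa=GD/\varepsilon$, where $G$ is a Lipschitz constant in the minimizing variable and $D$ bounds the initial Euclidean distance to a minimizer.

We show that ε-steepest descent, with a suitable step length, stops within $2\sqrt\kappa$ steps, where the classical bound is $\kappa$. If it is preceded by a phase of ordinary subgradient steps, then $O(\kappa^{2/5})$ subproblems yield an ε-optimal minimizing component and an *exact* maximizing component, with ε kept fixed. This order is optimal in high dimension, even for randomized algorithms and Lagrangians of linear programs. For bounded sets in arbitrary norms, the worst-case order is $\sqrt\kappa$.

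*Keywords:* Convex programming; Lagrangian relaxation; ε-subdifferential; Core problems; Oracle complexity

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, let $Y\subset\mathbb R^m$ be compact and convex, both non-empty, and let $\mathcal L:X\times Y\to\mathbb R$ be continuous and convex–concave. We seek

$$(x^*,y^*)\in X\times Y:\qquad \mathcal L(x^*,y)\le\mathcal L(x^*,y^*)\le\mathcal L(x,y^*),\quad (x,y)\in X\times Y.\tag{SP}$$

Define

$$f(x):=\max_{y\in Y}\mathcal L(x,y),\qquad \theta(y):=\inf_{x\in X}\mathcal L(x,y).$$

The maximization that defines $f(x)$ is the *subproblem* at $x$. Its ε-optimal solutions form the convex set

$$Y_\varepsilon(x):=\{y\in Y\mid \mathcal L(x,y)\ge f(x)-\varepsilon\}.$$

We make two assumptions, with given constants $G,D>0$.

- **(A1)** For every $y\in Y$, the function $\mathcal L(\cdot,y)$ is $G$-Lipschitz on $X$.
- **(A2)** The set $X^*$ of minimizers of $f$ on $X$ is non-empty, and a point $x^{\rm s}\in X$ with $\operatorname{dist}(x^{\rm s},X^*)\le D$ is known.

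The minimax theorem [16] states that $\inf_X\max_Y\varphi=\max_Y\inf_X\varphi$ for every continuous convex–concave $\varphi$ on such sets. Hence $v^*:=\min_Xf=\max_Y\theta$, and the solution set of (SP) is $X^*\times Y^*$, where $Y^*$ is the set of maximizers of $\theta$.

**Example 1** (*Lagrangian relaxation*). For the problem to

$$\text{maximize } c^{\rm T}y\quad\text{subject to } Ay\le b,\ y\in Y,$$

take $\mathcal L(x,y)=c^{\rm T}y+x^{\rm T}(b-Ay)$ and $X=\mathbb R^n_+$. For equality constraints, take $X=\mathbb R^n$. Then $f$ is the dual function, and $Y^*$ is the primal optimal set. In integer programming, $Y$ is the convex hull of the discrete subproblem solutions, and $Y^*$ solves the convexified problem.

Larsson, Patriksson and Strömberg [11] solve (SP) by taking one arbitrary element of $Y_{\varepsilon_t}(x^t)$ in iteration $t$. This element gives a conditional ε-subgradient step in $x$, and averages of the elements approach $Y^*$. The tolerances $\varepsilon_t$ must tend to zero, and $Y^*$ is reached only in the limit. They close by proposing to combine such schemes with near-optimal subproblem solutions and core problems, an idea developed in [9]. More recently, Parshakova et al. [14] sample sets of near-optimal solutions, combine the samples so as to reduce infeasibility, and report large gains over averaging.

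We ask how much the near-optimal solutions can be worth. A *call* at $x\in X$ returns the set $Y_\varepsilon(x)$ and the restriction of $\mathcal L$ to $X\times Y_\varepsilon(x)$. An algorithm knows $X$, $x^{\rm s}$, $G$, $D$ and $\varepsilon$, and obtains all other information through calls. As usual in oracle complexity [13], only calls are counted. In a decomposable problem, a call is one round in which prices are announced and each block reports its ε-optimal responses.

Put $\kappa:=GD/\varepsilon$. The table gives dimension-free bounds on the number of calls needed to find $x\in X$ with $f(x)\le v^*+\varepsilon$.

| Method | Calls |
|---|---|
| Subgradient method [13] | $O(\kappa^2)$ |
| ε-descent, classical analysis [2] | $O(\kappa)$ |
| Accelerated minimization over balls, $X=\mathbb R^n$ [4] | $\kappa^{2/3}$, up to logarithms |
| ε-steepest descent (Theorem 4) | $2\sqrt\kappa+1$ |
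| Two-phase method (Theorem 8) | $21\lceil\kappa^{2/5}\rceil$ |
| Lower bound for all methods (Corollary 15) | $\lfloor\kappa^{2/5}/6000\rfloor$ |

The last call of either of our methods also determines $v^*$ and $Y^*$ exactly. The two-phase method consists of subgradient steps followed by core problems, so this order of work, suggested in [9,11], turns out to be optimal in the present model.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $\operatorname{proj}(x,X)$ is the projection of $x$ onto $X$, and $u_+:=\max\{u,0\}$. For $x\in X$ and $p\in\mathbb R^n$, let

$$e_x(p):=\sup_{z\in X}\{f(x)+p^{\rm T}(z-x)-f(z)\}\ge0.\tag{1}$$

The *conditional δ-subdifferential* [5,11] is $\partial^X_\delta f(x):=\{p\mid e_x(p)\le\delta\}$, and the elements of $\partial^X_0f(x)$ are the *conditional subgradients*.

Section 2 analyzes ε-steepest descent, Section 3 the two-phase method, and Section 4 proves the lower bound.

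## 2. Convergence of conditional ε-steepest descent

Every ε-optimal subproblem solution provides ε-subgradients [11, Proposition 2]. We begin with the converse. Let

$$E_x(p,y):=\sup_{z\in X}\{f(x)+p^{\rm T}(z-x)-\mathcal L(z,y)\}.$$

**Proposition 2** (ε-optimal solutions provide all conditional ε-subgradients). *Let $x\in X$ and $0\le\delta\le\varepsilon$.*

(a) *We have $p\in\partial^X_\delta f(x)$ if and only if $E_x(p,y)\le\delta$ for some $y\in Y_\varepsilon(x)$.*

(b) *We have $0\in\partial^X_\varepsilon f(x)$ if and only if $f(x)\le v^*+\varepsilon$. In that case $Y^*\subseteq Y_\varepsilon(x)$, so maximizing $\theta$ over $Y_\varepsilon(x)$ yields $v^*$ and $Y^*$.*

**Proof.** The minimax theorem, applied to $\mathcal L(z,y)-p^{\rm T}z$, gives $e_x(p)=\min_{y\in Y}E_x(p,y)$. Taking $z=x$ shows that $E_x(p,y)\ge f(x)-\mathcal L(x,y)$. This proves (a).

For (b), note that $e_x(0)=f(x)-v^*$, and that $\mathcal L(x,y^*)\ge v^*$ for every $y^*\in Y^*$. □

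A convex $G$-Lipschitz function $\varphi$ on $X$ has the convex $G$-Lipschitz extension $\inf_{z\in X}\{\varphi(z)+G\|\cdot-z\|\}$ to $\mathbb R^n$. Applying this to $\mathcal L(\cdot,y)$ for one $y\in Y_0(x)$ gives a vector $\gamma(x)\in\partial^X_0f(x)$ with $\|\gamma(x)\|\le G$.

By Proposition 2, a call at $x$ determines

$$\sigma_x(\delta):=\min\{\|p\|\mid p\in\partial^X_\delta f(x)\}\tag{2}$$

for all $\delta\in[0,\varepsilon]$, together with the minimizers. We refer to (2) with $\delta=\varepsilon$ as the *core problem* at $x$.

**Example 1** (*continued*). For $X=\mathbb R^n_+$, the value $E_x(p,y)$ is finite exactly when $w:=b-Ay-p\ge0$. The core problem becomes

$$\text{minimize }\|b-Ay-w\|\quad\text{subject to }[f(x)-\mathcal L(x,y)]+x^{\rm T}w\le\varepsilon,\quad y\in Y_\varepsilon(x),\ w\ge0.$$

It minimizes a residual subject to a joint bound on Lagrangian suboptimality and violation of complementarity. The same sum of two terms appears in the optimality conditions of [9].

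### 2.1. The step length

The function $e_x$ is closed and convex. Hence $\sigma_x$ is finite, convex and non-increasing on $[0,\infty)$, and it vanishes exactly for $\delta\ge f(x)-v^*$. If $\sigma_x(\varepsilon)>0$, its left derivative $\sigma_x'(\varepsilon-)$ is therefore finite and negative. This derivative is determined by the call at $x$. With $p$ the solution of the core problem, we set

$$r:=-\frac1{\sigma'_x(\varepsilon-)},\qquad x^+:=x-r\frac p{\|p\|}.\tag{3}$$

This is the scaled step of [11, Section 2.2], with a particular direction and length. The next lemma shows that no projection is needed.

**Lemma 3** (the step is a proximal step). *If $\varepsilon>0$ and $\sigma_x(\varepsilon)>0$, then $x^+\in X$, $p\in\partial_0^Xf(x^+)$, and*

$$f(x)-f(x^+)=r\|p\|+\varepsilon.$$

*Moreover, $\|x^+-x^*\|\le\|x-x^*\|$ for all $x^*\in X^*$.*

**Proof.** For every $q$ with $e_x(q)<\infty$, the convexity of $\sigma_x$ gives

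$$\|q\|\ge\sigma_x(e_x(q))\ge\|p\|-\frac{e_x(q)-\varepsilon}r.$$

Taking $q=p$ shows that $e_x(p)\ge\varepsilon$, and so $e_x(p)=\varepsilon$. Thus $p$ minimizes $r\|q\|+e_x(q)$ over all $q$.

Let $F$ equal $f$ on $X$ and $+\infty$ elsewhere, and let $F^*$ be its conjugate. Then $e_x(q)=F^*(q)-q^{\rm T}x+f(x)$. By the sum rule [15, Theorem 23.8], the optimality of $p$ means that $x^+\in\partial F^*(p)$. Equivalently, $x^+\in X$ and $p\in\partial F(x^+)$ [15, Theorem 23.5]. The supremum in (1) is then attained at $x^+$, whence $\varepsilon=f(x)-r\|p\|-f(x^+)$.

Finally, $p^{\rm T}(x^+-x^*)\ge f(x^+)-v^*\ge0$. Hence $(x-x^+)^{\rm T}(x^+-x^*)\ge0$, which gives the last claim. □

### 2.2. Finite termination

*Conditional ε-steepest descent* starts at $x^0\in X$. In iteration $t$ it makes a call at $x^t$ with tolerance $\varepsilon_t>0$. It stops if $\sigma_{x^t}(\varepsilon_t)=0$, and otherwise obtains $x^{t+1}$ from (3).

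Let $r_t$ be the length of step $t$, and let $s_{t+1}:=\sigma_{x^t}(\varepsilon_t)$. Let $s_0$ be the norm of any conditional subgradient at $x^0$. By Lemma 3, each $x^t$ has a conditional subgradient of norm $s_t$. Therefore

$$s_{t+1}r_t+\varepsilon_t=f(x^t)-f(x^{t+1})\le s_tr_t,\tag{4}$$

and consequently

$$\varepsilon_t\le(s_t-s_{t+1})\,r_t.\tag{5}$$

Each step thus reduces both the value and the slope. The improved bound comes from using the two reductions together.

**Theorem 4** (a square-root bound). *Let $d\ge\operatorname{dist}(x^0,X^*)$. If the method takes $K$ steps, then*

$$\sum_{t=0}^{K-1}\sqrt{\varepsilon_t}\le2\sqrt{s_0d}.$$

*In particular, it terminates whenever $\sum_t\sqrt{\varepsilon_t}=\infty$. With $x^0=x^{\rm s}$ and $\varepsilon_t\equiv\varepsilon$, it takes at most $2\sqrt\kappa$ steps.*

**Proof.** Let $\Delta_t:=f(x^t)-v^*$. By Lemma 3, $\operatorname{dist}(x^t,X^*)\le d$, so $\Delta_t\le s_td$. From (4) and (5),

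$$(\Delta_t-\Delta_{t+1})(s_t-s_{t+1})\ge s_{t+1}\varepsilon_t+\varepsilon_t(s_t-s_{t+1})=\varepsilon_ts_t.$$

Put $a_t:=\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}$ and $b_t:=\sqrt{s_t}-\sqrt{s_{t+1}}$. The left-hand side is at most

$$4\sqrt{\Delta_ts_t}\,a_tb_t\le4s_t\sqrt d\,a_tb_t.$$

As $s_t>0$, we obtain $\varepsilon_t\le4\sqrt d\,a_tb_t$. The Cauchy–Schwarz inequality now yields

$$\sum_{t<K}\sqrt{\varepsilon_t}\le2d^{1/4}\Big(\sum_{t<K}a_t\sum_{t<K}b_t\Big)^{1/2}\le2(d\Delta_0s_0)^{1/4}\le2\sqrt{s_0d}.$$

For the last claim, take $d=D$ and $s_0=\|\gamma(x^0)\|\le G$. □

**Remark 5** (*on the sharpness of the bound*). Let $X=Y=[0,D]$, $\mathcal L(x,y)=(G/D)(xy-y^2/2)$ and $x^0=D$, so that $f(x)=Gx^2/(2D)$. Lemma 3 gives $r_t=\sqrt{2D\varepsilon_t/G}$, and the method stops only when $x^t\le\sqrt{2D\varepsilon_t/G}$. With a constant tolerance it therefore makes at least $\sqrt{\kappa/2}$ calls. If $\sum_t\sqrt{\varepsilon_t}<\sqrt{GD/2}$, it converges to a non-optimal point.

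**Remark 6** (*relations*). The ε-descent method is due to Bertsekas and Mitter [2]. Its classical bound uses only the decrease of $f$ by $\varepsilon$ per step. The link between shortest ε-subgradients and proximal steps is known from the theory of bundle methods [8, Chapter XV]. The closest relative of Theorem 4 that we know is the analysis of path-following for self-concordant functions by Dvurechensky and Nesterov [6, Theorems 5 and 6]. They obtain a square root, up to a logarithm, by similarly weighing the decrease in value against the relative decrease of the gradient. Theorem 4 needs no smoothness.

## 3. Subgradient steps followed by core problems

From now on the tolerance ε is fixed. Ordinary subgradient steps reduce the error to $\Delta=GD/\sqrt N$ in $N$ calls. If ε-steepest descent could remove an error $\Delta$ in about $\sqrt{\Delta/\varepsilon}$ further calls, the two costs would balance at $N=\kappa^{2/5}$.

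Theorem 4 does not give this directly, since the slope $s_0$ may be large at a point with small error. The first phase must therefore also ensure that steep descent from its final point is possible only over short distances.

### 3.1. The first phase

Let $N:=\lceil\kappa^{2/5}\rceil$ and $J:=\lfloor\log_{64}N\rfloor$. For $j=0,\dots,J$, put

$$\delta_j:=2^{-j}\frac{GD}{\sqrt N},\qquad\rho_j:=16^{-j}D,\qquad\lambda_j:=\frac{\delta_j}{\rho_j}=8^j\frac G{\sqrt N}.$$

Then $\lambda_J\le G<8\lambda_J$.

A *pass* from $u$ with step length $\alpha$ generates $z^0:=u$ and $z^{t+1}:=\operatorname{proj}(z^t-\alpha\gamma(z^t),X)$. Non-expansiveness of the projection and the subgradient inequality give, for every $z\in X$ and every $T$,

$$\|z^T-z\|^2\le\|u-z\|^2+2\alpha\sum_{t=0}^{T-1}\big(f(z)-f(z^t)\big)+T\alpha^2G^2.\tag{6}$$

The first phase has the following stages.

*Stage 0.* Evaluate the first $N$ points of a pass from $x^{\rm s}$ with $\alpha=\delta_0/G^2$. Let $u^0$ be the best of them.

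*Stage $j=1,\dots,J$.* Set $u:=u^{j-1}$, $\alpha:=\delta_j/(2G^2)$ and $T_j:=\lceil4G^2/\lambda_j^2\rceil$. Evaluate the points $z^0,\dots,z^{T_j-1}$ of a pass from $u$ in order. As soon as $f(z^\tau)\le f(u)-\delta_j/2$, call the pass *successful*, replace $u$ by $z^\tau$, and begin a new pass. When a pass ends without success, set $u^j:=u$.

This phase uses just one optimal subproblem solution from each call.

**Lemma 7** (steep descent is short). *The first phase makes at most $3N/2$ calls. Its final point satisfies $\operatorname{dist}(u^J,X^*)\le2D$ and*

$$f(u^J)-f(z)\le\delta_j+\lambda_j\|z-u^J\|,\qquad z\in X,\quad j=0,\dots,J.\tag{7}$$

**Proof.** We show by induction that

$$f(u^j)-f(z)\le\max\{\delta_j,\ \lambda_j\|z-u^j\|\},\qquad z\in X.\tag{8}$$

In Stage 0, apply (6) with $z=x^*$, the point of $X^*$ nearest to $x^{\rm s}$. Since $N\alpha^2G^2=D^2$, we get $f(u^0)\le v^*+\delta_0$ and $\|u^0-x^*\|\le\sqrt2D$. This gives (8) for $j=0$.

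Let $j\ge1$. In a successful pass we have $\tau<4G^2/\lambda_j^2$, and $f(u)-f(z^t)<\delta_j/2$ for $t<\tau$. Thus (6) with $z=u$ gives

$$\|z^\tau-u\|^2\le\tau(\alpha\delta_j+\alpha^2G^2)\le3\rho_j^2.$$

After $q\ge1$ successful passes, the value has dropped by at least $q\delta_j/2$, and the point has moved by at most $2q\rho_j$. By (8) for $j-1$,

$$q\delta_j/2\le\max\{2\delta_j,\ q\delta_j/4\}.$$

Hence $q\le4$. The stage therefore has at most five passes, and $\|u^j-u^{j-1}\|\le8\rho_j$.

For the last pass of the stage and any $z\in X$ with $\|z-u^j\|\le\rho_j$, inequality (6) gives

$$f(u^j)-f(z)\le\frac{\delta_j}2+\frac{\rho_j^2}{2\alpha T_j}+\frac{\alpha G^2}2\le\delta_j.$$

For more distant $z$, (8) follows by convexity along the segment from $u^j$ to $z$. The induction is complete.

We now have $f(u^J)\le f(u^j)$ and $\|u^J-u^j\|\le\sum_{i>j}8\rho_i\le8\rho_j/15$. Together with (8), this proves (7). It also gives $\|u^J-x^*\|\le(\sqrt2+8/15)D\le2D$.

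Finally, $G^2/\lambda_j^2=64^{-j}N\ge1$, so $T_j\le5\cdot64^{-j}N$. The number of calls is at most $N+25N/63\le3N/2$. □

### 3.2. Main result

The *two-phase method* runs the first phase and then conditional ε-steepest descent from $x^0:=u^J$, with $\varepsilon_t\equiv\varepsilon$.

**Theorem 8** (exact recovery of $Y^*$ in $O(\kappa^{2/5})$ calls). *Under* (A1) *and* (A2)*, the two-phase method stops after at most $21\lceil\kappa^{2/5}\rceil$ calls. Its last point $x$ satisfies $f(x)\le v^*+\varepsilon$ and $Y^*\subseteq Y_\varepsilon(x)$, so the last call determines $v^*$ and $Y^*$ exactly.*

**Proof.** The second phase terminates by Theorem 4, and Proposition 2(b) gives the claims about its last point. Let its points be $x^0,\dots,x^K$, and take $s_0=\|\gamma(x^0)\|$. By (5), $G\ge s_0>s_1>\dots>s_K$. Since $G<8\lambda_J$, the indices $0,\dots,K$ are partitioned into the intervals

$$I_j:=\{t\mid2\lambda_j\le s_t<16\lambda_j\}\quad(j=0,\dots,J),\qquad I_*:=\{t\mid s_t<2\lambda_0\}.$$

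Suppose that $I_j=\{a,\dots,b\}$ is non-empty, and let $R:=\sum_{t<b}r_t$. By (4) and (7),

$$2\lambda_jR\le\sum_{t<b}s_{t+1}r_t\le f(x^0)-f(x^b)\le\delta_j+\lambda_jR.$$

Thus $R\le\rho_j$. By (5) and the Cauchy–Schwarz inequality,

$$(b-a)\sqrt\varepsilon\le\sum_{t=a}^{b-1}\sqrt{(s_t-s_{t+1})r_t}\le\sqrt{(s_a-s_b)R}\le\sqrt{14\delta_j}.$$

It follows that $|I_j|\le1+\sqrt{14\delta_j/\varepsilon}$.

If $I_*$ is non-empty, apply Theorem 4 from its first index. The slope there is below $2\lambda_0$, and the distance to $X^*$ is at most $2D$ by Lemmas 3 and 7. Hence $|I_*|\le1+4\sqrt{\delta_0/\varepsilon}$.

Since $\delta_0/\varepsilon=\kappa/\sqrt N\le N^2$ and $J+2\le2N$, we obtain

$$K+1\le J+2+\Big(\frac{\sqrt{14}}{1-2^{-1/2}}+4\Big)N\le19N.$$

Adding the calls of the first phase completes the proof. □

**Remark 9** (*relations*). If $z\in X$ and $\|z-x\|\le\varepsilon/(2G)$, then $Y_0(z)\subseteq Y_\varepsilon(x)$. A call therefore allows $f$ to be minimized over a ball of that radius. For $X=\mathbb R^n$, the method of Carmon et al. [4] then needs $\kappa^{2/3}$ calls, up to logarithms. This is the best earlier bound that we know to apply to our model.

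The ergodic schemes of [10,11] have much cheaper iterations, since they solve no auxiliary problem. Halving the step length over successively shorter passes goes back to Held, Wolfe and Crowder [7]. Working through geometrically shrinking scales to control the slope is akin to the recursive regularization of Allen-Zhu [1].

## 4. Optimality of the exponent

The classical lower bounds [13] concern local oracles, whereas a call is not local. Indeed, if $y^0\in Y_0(x)$, then $Y_\varepsilon(x)$ contains a small homothetic copy of all of $Y$, centred at $y^0$. Unknown parts of $Y$ can stay hidden only if their copies are covered by parts that are already known.

Our instances combine three functions. The first is a staircase of affine pieces, of the kind introduced by Nemirovski [12]. The second is a wall that makes distant calls useless, an idea taken from Bubeck et al. [3]. The third has a kink at every dyadic scale in every coordinate, and it supplies the required cover.

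### 4.1. Preliminaries

In this section $N$ is any positive integer. Put

$$k:=100N,\qquad n:=900k^2,\qquad\varepsilon:=\frac1{40k},\qquad\ell:=\lceil\log_2(64k^2)\rceil.$$

The hidden data form an injective map $\pi:\{1,\dots,8k\}\to\{1,\dots,n\}$. For $I\subseteq\{1,\dots,8k\}$ and $x\in\mathbb R^n$, define

$$\begin{aligned}
h_I(x)&:=\max_{i\in I}\{-x_{\pi(i)}-i\}\qquad(h_\emptyset:=-\infty),\\
W(x)&:=\|x\|_\infty+\|x\|_1/k-30k,\\
\Phi(x)&:=2\varepsilon\sum_{j=1}^n\sum_{l=0}^{\ell}\big(2^{-l}|x_j|-1\big)_++\varepsilon\big(\|x\|_1-31k^2\big)_+,\\
f_I(x)&:=\max\{h_I(x),W(x)\}+\Phi(x).
\end{aligned}$$

We write $h$ and $f$ when $I=\{1,\dots,8k\}$. Each $f_I$ is a polyhedral convex function with $f_I\le f$, and it depends only on the restriction of $\pi$ to $I$. We also have

$$0\le\Phi(x)\le\frac{\|x\|_1}{10k}\quad\text{if }\|x\|_1\le31k^2,\tag{9}$$

$$f_I(x)=f(x)\ge0\quad\text{if }\|x\|_1\ge30k^2.\tag{10}$$

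Relation (10) holds because $W(x)\ge\|x\|_\infty\ge h(x)$ at such points.

Choose $M$ so large that, for every $\pi$, the function $f$ is a maximum of affine functions with constant terms at least $-M$. For $y=(y_0,p)\in\mathbb R\times\mathbb R^n$, let

$$\mathcal L(x,y):=y_0+p^{\rm T}x,\qquad Y:=\{y\mid y_0\ge-M,\ \mathcal L(\cdot,y)\le f\text{ on }\mathbb R^n\}.\tag{11}$$

The conjugate of $f$ is polyhedral and has a bounded domain, so $Y$ is a polytope. Further, $f=\max_{y\in Y}\mathcal L(\cdot,y)$. The function $\mathcal L$ is the Lagrangian of the linear program to maximize $y_0$ over $Y$ subject to $p=0$ (for $X=\mathbb R^n$) or $p\ge0$ (for $X=\mathbb R^n_+$).

**Lemma 10** (properties of the instances). *Let $v^*:=\inf_{\mathbb R^n}f$.*

(a) *The function $f$ is $35$-Lipschitz, and so is $\mathcal L(\cdot,y)$ for every $y\in Y$.*

(b) *We have $-8k\le v^*\le-3k$. The infimum is attained at a point $\bar x\ge0$ with $\|\bar x\|\le14k^{3/2}$, $\|\bar x\|_\infty\le8k$ and $\|\bar x\|_1\le32k^2$.*

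(c) *If $|I|\le k$, then $f_I(z)\le-9k$ for some $z\ge0$ with $\|z\|\le10k^{3/2}$.*

**Proof.** (a) Since $\|\cdot\|_1\le30k\|\cdot\|$, the functions $h$, $W$ and $\Phi$ have Lipschitz constants at most $1$, $31$ and $5\varepsilon\cdot30k<4$, respectively. An affine minorant of $f$ on $\mathbb R^n$ inherits the Lipschitz constant of $f$.

(b) For $v\ge0$, let $x(v)$ have the entry $(v-i)_+$ in position $\pi(i)$, and zeros elsewhere. Then $h(x(v))\le-v$, and every $x$ with $h(x)\le-v$ satisfies $|x_j|\ge x_j(v)$ for all $j$.

We have $\|x(8k)\|_1=4k(8k-1)\ge28k^2$. Hence $h(x)\le-8k$ implies $W(x)\ge-2k$, and so $f\ge\max\{h,W\}>-8k$ everywhere. At $x(4k)$ we have $h\le-4k$, $W\le-18k$ and, by (9), $\Phi\le k$. This gives the bounds on $v^*$.

Being polyhedral and bounded below, $f$ has a minimizer $x$. Let $v:=-\max\{h(x),W(x)\}$, which lies in $[3k,8k]$. Both $W$ and $\Phi$ are non-decreasing in each $|x_j|$, so $\bar x:=x(v)$ is also a minimizer. Its norms satisfy the stated bounds; in particular, $\|\bar x\|^2\le(8k)^3/3\le196k^3$.

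(c) Let $z$ have the entry $10k$ in the positions $\pi(i)$, $i\in I$, and zeros elsewhere. Then $h_I(z)\le-10k$, $W(z)\le-10k$ and $\Phi(z)\le k$. □

The next lemma tells when a call cannot distinguish $f$ from $f_I$. For a function $\varphi$, write

$$S\varphi(x,w):=\varphi(x)-2\varphi\big(\tfrac12(x+w)\big)+\varphi(w).$$

This quantity is additive in $\varphi$. It is zero for affine $\varphi$ and non-negative for convex $\varphi$.

**Lemma 11** (a kink hides what lies beyond it). *Let $f_I(x)=f(x)$. Suppose that for every $z$ with $f_I(z)<f(z)$ there is a point $w$ on the segment $[x,z]$ such that $f_I=f$ on $[x,w]$ and $Sf(x,w)\ge\varepsilon$. Then*

$$Y_\varepsilon(x)=\{y\mid y_0\ge-M,\ \mathcal L(\cdot,y)\le f_I\text{ on }\mathbb R^n,\ \mathcal L(x,y)\ge f_I(x)-\varepsilon\}.\tag{12}$$

**Proof.** The right-hand side is contained in $Y_\varepsilon(x)$, since $f_I\le f$ with equality at $x$. Conversely, let $y\in Y_\varepsilon(x)$ and put $\varphi:=f_I-\mathcal L(\cdot,y)$. We must show that $\varphi(z)\ge0$ for all $z$. This is clear if $f_I(z)=f(z)$.

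Otherwise, take $w$ as in the hypothesis and let $u:=(x+w)/2$. Then $\varphi\ge0$ on $[x,w]$, $\varphi(x)\le\varepsilon$, and $S\varphi(x,w)\ge\varepsilon$. In particular $w\ne x$, and

$$\varphi(w)\ge\varepsilon-\varphi(x)+2\varphi(u)\ge\varphi(u).$$

By convexity, $\varphi$ is non-decreasing along the segment beyond $w$. Thus $\varphi(z)\ge\varphi(w)\ge0$. □

### 4.2. Answering calls by probes

A *probe* $(i,j)$ asks whether $\pi(i)=j$. If the answer is yes, the index $i$ is *found*. We describe a simulation that answers calls while learning about $\pi$ only through probes. It maintains the set $I$ of found indices, which is initially empty, and it is *aborted* as soon as $|I|=k$.

Consider a call at $x\in\mathbb R^n$. If $\|x\|_1\ge32k^2$, no probe is made. Otherwise, let $b_j$ be the least of the numbers $1,2,4,\dots,2^\ell$ with $b_j\ge2|x_j|$. Call the coordinate $j$ *light* if $b_j=1$ and *heavy* if not, and proceed as follows.

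1. Let $i$ be the least index not yet found, and probe $(i,j)$ for the heavy coordinates $j$. If $i$ is found, start Step 1 anew. If not, probe the light coordinates until $i$ is found, and set $i_0:=i$.
2. For each $j$, probe $(i,j)$ for every index $i$ not yet found that satisfies $i_0<i<i_0+3+3b_j$.

In both cases the simulation returns the right-hand side of (12).

**Lemma 12** (the answers are correct). *If the call at $x$ is completed without abortion, then (12) holds and $f(x)\ge-k$.*

**Proof.** We verify the hypothesis of Lemma 11. The function $f$ is a sum of convex terms, so it suffices to find one term $\varphi$ with $S\varphi(x,w)\ge\varepsilon$.

First let $s:=\|x\|_1\ge32k^2$. By (10), $f_I(x)=f(x)\ge0$, and every $z$ with $f_I(z)<f(z)$ has $\|z\|_1<30k^2$. Let $w$ be the first point of $[x,z]$ with $\|w\|_1=30k^2$. Then $f_I=f$ on $[x,w]$. The midpoint of $[x,w]$ has $1$-norm at most $s/2+15k^2$. For the last term $\varphi$ of $\Phi$, this gives

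$$S\varphi(x,w)\ge\varepsilon\big[(s-31k^2)-2(s/2-16k^2)\big]=\varepsilon k^2\ge\varepsilon.$$

Next let $\|x\|_1<32k^2$. After Step 1, all indices up to $i_0$ are found, so $i_0<k$. Since $\pi(i_0)$ is light,

$$f(x)\ge-x_{\pi(i_0)}-i_0\ge-k.$$

Consider the box $U:=\{z\mid|z_j|\le3b_j\text{ for all }j\}$, which has $x$ in its interior. After Step 2, every $i\notin I$ satisfies $i\ge i_0+3+3b_{\pi(i)}$. For such $i$ and all $z\in U$,

$$-z_{\pi(i)}-i\le3b_{\pi(i)}-i\le-3-i_0\le-z_{\pi(i_0)}-i_0.$$

Therefore $f_I=f$ on $U$.

If $f_I(z)<f(z)$, let $w$ be the point at which $[x,z]$ leaves $U$. Then $w_j=3\xi b_j$ for some $j$ and some $\xi\in\{-1,1\}$. Since $(|u|-1)_+=(u-1)_++(-u-1)_+$, the function $\varphi(u):=2\varepsilon(\xi u_j/b_j-1)_+$ is one of the convex terms of $\Phi$. Using $|x_j|\le b_j/2$, we compute

$$S\varphi(x,w)=2\varepsilon\Big[0-\Big(1+\frac{\xi x_j}{b_j}\Big)+2\Big]\ge\varepsilon.$$

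Lemma 11 thus applies in both cases. □

**Lemma 13** (abortion is unlikely). *Fix a deterministic algorithm that makes $N$ calls, and let $\pi$ be uniformly distributed over the injective maps. The simulation is aborted with probability at most $2^{-k}$.*

**Proof.** We first bound the number of probes. Let $\|x\|_1<32k^2$. A heavy coordinate has $|x_j|>1/2$, so there are fewer than $64k^2$ of them. Each execution of Step 1 finds a new index, so there are at most $k$ executions in the whole run. Hence Step 1 probes heavy coordinates at most $64k^3$ times in all. It probes light coordinates at most $n$ times per call.

Since $b_j\le1+4|x_j|$, the number of probes in Step 2 is at most

$$\sum_j(2+3b_j)\le5n+384k^2\le6n$$

per call. The total number of probes is therefore at most

$$Q:=64k^3+7nN=127k^3.$$

In an aborted run, exactly $k$ of at most $Q$ probes receive a positive answer. The positions of these answers in the sequence determine the whole run, and with it the values of $\pi$ at $k$ distinct indices. Any such prescription has probability at most $(n-k)^{-k}$. The probability of abortion is thus at most

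$$\binom Qk(n-k)^{-k}\le\Big(\frac{127e}{899}\Big)^k\le2^{-k}.\qquad\square$$

### 4.3. Main results

We return to arbitrary values of $G$, $D$ and $\varepsilon$.

**Theorem 14** (a lower bound for both components). *Let $N$ be an integer with $1\le N\le\kappa^{2/5}/6000$. Let $n=(3000N)^2$, let $X$ be $\mathbb R^n$ or $\mathbb R^n_+$, and let $x^{\rm s}=0$. Put*

$$\eta:=\frac{GD}{4900\sqrt N},$$

*which exceeds $\varepsilon$. For every deterministic or randomized algorithm that makes calls at $N$ points $x^1,\dots,x^N$, there is a Lagrangian of a linear program, satisfying* (A1) *and* (A2)*, for which the following hold together with probability at least $1-2^{-100N}$.*

(a) *$f(x^t)\ge v^*+\eta$ for $t=1,\dots,N$.*

(b) *Every $y$ in the convex hull of $Y_\varepsilon(x^1)\cup\dots\cup Y_\varepsilon(x^N)$ satisfies*

$$\theta(y)\le\min_{z\in X,\ \|z\|\le D}\mathcal L(z,y)\le v^*-\eta.$$

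**Proof.** Let $k=100N$. By scaling $x$ and $\mathcal L$, we may assume that $G=35$ and $D=14k^{3/2}$. Then $\eta=k$, and

$$\varepsilon=\frac{GD}\kappa\le\frac{490k^{3/2}}{(60k)^{5/2}}\le\frac1{40k}.$$

A call with a smaller tolerance returns a subset of the answer for a larger tolerance, and can be computed from that answer. We may therefore assume that $\varepsilon=1/(40k)$. By Lemma 10, the instances (11) satisfy (A1) and (A2), with the same $v^*$ for both choices of $X$.

Lemma 13 applies for each value of the algorithm's random seed. By averaging, there is a map $\pi$ for which the simulation is aborted with probability at most $2^{-k}$ over the seed. Suppose that it is not aborted. By Lemma 12, the simulated run is the true run, and $f(x^t)\ge-k\ge v^*+2k$ for all $t$. This proves (a).

Let $I$ be the final set of found indices, so that $|I|<k$. The function $f_I$ increases with $I$. Hence, by (12), every element of every $Y_\varepsilon(x^t)$ defines an affine minorant of $f_I$, and so does every convex combination $y$ of such elements. With $z$ from Lemma 10(c), we get $\mathcal L(z,y)\le-9k\le v^*-k$. This proves (b). □

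Part (b) covers every averaging rule and every restricted master problem built from the solutions seen. We combine Theorems 8 and 14 as follows.

**Corollary 15** (the complexity is $\Theta(\kappa^{2/5})$). *Let $\mathcal N$ be the least number of calls with which some algorithm, possibly randomized, finds $x\in X$ with $f(x)\le v^*+\varepsilon$ with probability at least $1/2$, on every instance of any dimension satisfying* (A1) *and* (A2)*. Then*

$$\lfloor\kappa^{2/5}/6000\rfloor\le\mathcal N\le21\lceil\kappa^{2/5}\rceil.$$

**Proof.** The upper bound is Theorem 8. For the lower bound, treat the output as one more call and apply Theorem 14(a). □

**Remark 16** (*a threshold*). The ordinary subgradient method reaches the error $GD/\sqrt N$ in $N$ calls. For $N\le\kappa^{2/5}/6000$, Theorem 14 shows that access to all ε-optimal solutions improves this guarantee by at most a constant factor, in high dimension. At the end of this range the worst-case error is still of order $\kappa^{4/5}\varepsilon$. A constant factor more calls reduce it to $\varepsilon$ and determine $Y^*$ exactly.

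Our last result shows that the gain from the first phase depends on the geometry, while the square-root bound does not.

**Theorem 17** (arbitrary norms). *Let $X$ be compact with diameter at most $D$, and let* (A1) *hold, both with respect to the same given norm on $\mathbb R^n$.*

(a) *For every norm and every $n$, at most $2\sqrt\kappa+1$ calls suffice to find $x\in X$ with $f(x)\le v^*+\varepsilon$ and to determine $v^*$ and $Y^*$.*

(b) *Let $1\le N\le\sqrt\kappa/9000$ be an integer and $n=(3000N)^2$. There are a norm and a set $X$, depending on $N$, such that every algorithm has an instance on which, with probability at least $1-2^{-100N}$, its first $N$ calls all satisfy $f(x^t)>v^*+\varepsilon$.*

**Proof.** (a) Suppose first that the norm is strictly convex, so that the dual norm $\|\cdot\|_*$ is differentiable away from the origin. Use $\|\cdot\|_*$ in (2), and replace $p/\|p\|$ in (3) by the gradient of $\|\cdot\|_*$ at $p$. The step then has length $r$, and $p^{\rm T}(x-x^+)=r\|p\|_*$. The proof of Lemma 3 carries over, apart from its last claim. That claim entered Theorem 4 only through $\Delta_t\le s_tD$, which now follows from the bound on the diameter. Hence there are at most $\lfloor2\sqrt\kappa\rfloor$ steps.

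A general norm becomes strictly convex when a positive multiple of the Euclidean norm is added to it. This preserves (A1). If the multiple is small enough, the increase in $D$ leaves $\lfloor2\sqrt\kappa\rfloor$ unchanged.

(b) Let $k=100N$. Use the instances (11) with the norm $\max\{\|x\|_\infty,\|x\|_1/k\}$, and let $X$ be the ball of radius $32k$ about the origin. In this norm $f$ is $3$-Lipschitz, and $\bar x\in X$ by Lemma 10(b). After scaling to $G=3$ and $D=64k$, we have $\varepsilon\le192k/(90k)^2\le1/(40k)$. The proof of Theorem 14(a) now applies. □

## 5. Further research

We have counted calls and not arithmetic. A core problem is a convex program over $Y_\varepsilon(x)$, and in general it need not be easier to solve than the original problem. It would be useful to identify structured problems whose core problems are cheap, and to determine how well $Y_\varepsilon(x)$ must be approximated, for example by sampling as in [14], for Theorem 8 to remain valid.

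In integer programming, $Y_\varepsilon(x)$ is usually larger than the convex hull of the ε-optimal integer solutions. Our upper bounds use the larger set, and they do not cover a solver that merely lists near-optimal integer solutions.

The lower bound of order $\kappa^{2/5}$ requires a dimension of order $\kappa^{4/5}$, and we have not optimized its constants. We leave open the complexity as a joint function of $\kappa$ and the number of relaxed constraints.
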